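# Summaries at Any Angle: Constant-Time Integration over Arbitrary Polygons and a Square-Root Threshold for Hypothesize-and-Bound Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesize-and-bound algorithms compare an image with a shape prior through summaries of rectangular regions, each read from integral images in constant time. Their theory allows every affine pose, but their constant-time formulas cover only poses that preserve the coordinate axes. We ask how accurately a summary can be obtained in constant time and linear memory when the orientation is not known in advance.

The answer is governed by the square root of the perimeter. For every $\alpha>1/2$, a bounded image with $N$ pixels has a table of $O(N)$ words that integrates it over any polygon. Each side of length $\ell$ costs constant time and contributes a worst-case error of at most $\ell^\alpha$. For $\alpha<1/2$ no table of $N^{1+o(1)}$ words does this, even for binary images. Independently of resolution, error $\varepsilon$ on the unit square is achieved in constant time per side with $O(\varepsilon^{-4/3-\zeta})$ words, for any $\zeta>0$. The exponent $4/3$ is optimal, and earlier structures with logarithmic query time have exponent $2$. As a consequence, one set of tables per shape class gives guaranteed evidence bounds for all affine poses at constant cost per refinement cycle.

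**Keywords:** shape priors · hypothesize-and-bound · integral images · range searching · cell-probe lower bounds

## 1 Introduction

Objects seldom line up with the rows and columns of a camera. Letters are printed askew, parts lie on a conveyor at every angle, and flat shapes are sheared by the viewpoint. The integral image, on the other hand, is tied to the pixel grid. It sums an upright rectangle with four lookups, and that formula is lost once the rectangle is tilted.

### 1.1 Summaries in hypothesize-and-bound algorithms

Rother, Schütz and Vidal [1] introduced *hypothesize-and-bound* (H&B) algorithms to find the class and pose of a shape without examining every pixel for every hypothesis. A *bounding mechanism* (BM) partitions the image. It then bounds the evidence for a hypothesis using a few integrals, called *summaries*, over each element of the partition. The method is efficient because a summary costs constant time, whatever the size of the element.

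Shapes and priors are continuous in [1], partly so that they can be rotated. However, constant-time summaries are derived only for axis-parallel rectangles. The experiments use only translations and axis-parallel scalings, and rotated letters are reported as a source of misclassification.

Under a general affine pose, a rectangle of the image corresponds to an arbitrary parallelogram of the prior. Keeping separate tables for each orientation and shear multiplies the memory by their number. A BM, however, does not need exact summaries: an approximation with a guaranteed error still gives valid bounds. This suggests our question. *How small can that error be, if memory must stay linear and time constant for all poses at once?*

### 1.2 Paper contributions

The first contribution is an analogue of the integral image for all orientations (Theorems 1 and 2). It is deterministic and assumes only that the image is bounded. Moving a side of length $\ell$ by one pixel can change an integral by about $\ell$, so an error of order $\ell$ might seem the natural limit. We obtain $\ell^\alpha$ for every $\alpha>1/2$.

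The second contribution is a pair of lower bounds showing that the exponents are optimal (Theorems 3 and 4). The threshold at $\alpha=1/2$ is computational. Linear memory can hold the entire image, but no arrangement of that memory makes more accurate integrals available in a constant number of reads.

The third contribution is a BM with constant-time cycles for all affine poses (Theorem 5).

### 1.3 Paper organization

Section 2 reviews related work and Section 3 defines the problem. Section 4 constructs the tables, Section 5 establishes their limits, and Section 6 applies them to the BM. Section 7 concludes. All proofs appear in the supplementary material (Section 8).

## 2 Prior work

### 2.1 Integral images

Integral images were introduced in graphics by Crow [2] and popularized in vision by Viola and Jones [3]. They have been extended to rectangles at 45° [4] and to polygons with prescribed slopes [5]. These extensions store a table for each direction they support. The fast discrete Radon transform [6] shares work among directions, but replaces lines by patterns that deviate from them by up to about $(\log_2 n)/6$ pixels in an $n\times n$ image [7]. We use its recursion only in preprocessing.

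### 2.2 Approximate range searching

The closest work is that of da Fonseca and Mount [8], who allow points within distance $\varepsilon$ of the boundary of a range to be miscounted. For a bounded function on the unit square this gives error $O(\varepsilon)$. Matheny and Phillips [9] treat additive error directly. One can also reduce the data to an $\varepsilon$-approximation [10] and search it exactly [11]. The costs for error $O(\varepsilon)$ are as follows.

| Method | Ranges | Words | Query time |
|---|---|---|---|
| Lookup table [8] | half-planes | $\varepsilon^{-2}$ | $1$ |
| Additive-error counting [9] | half-planes | $\varepsilon^{-2}$ | $\log(1/\varepsilon)$ |
| Halfbox quadtree [8] | triangles | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
| Sample and search [10, 11] | half-planes | $\varepsilon^{-4/3}$ | $\varepsilon^{-2/3}$ |
| **Theorem 1** | triangles | $\varepsilon^{-4/3-\zeta}$ | $1$ |
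| **Theorem 1** | triangles | $\varepsilon^{-4/3}$ | $(\log\log(1/\varepsilon))^2$ |

The earlier structures also handle arbitrary point sets. Our improvement uses the bounded density that images and the priors of [1] have.

### 2.3 Techniques

Our construction combines two classical facts. The planar Radon transform gains half a derivative [12], and Sobolev functions admit economical adaptive piecewise polynomial approximations [13]. Doubly exponential branching factors are familiar from exponential search trees [14].

Square-root discrepancy along lines of a checkerboard was proved by Kolountzakis [15]. Finite differences across parallel lines come from discrepancy theory [16], and discrepancy has been used before to bound memory [17]. Theorem 3 follows these ideas. Theorem 4 uses the cell-sampling method [18, 19], which we adapt to approximate answers by controlling the Gram matrix of the sampled queries. To our knowledge, neither the constant-time tables nor the threshold were known.

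## 3 Definition of the problem

**Definition 1 (Fields and images).** A *field* is a measurable function $f:[0,1]^2\to[-1,1]$. An *image* is a function $f:[0,n]^2\to[-1,1]$ that is constant on each of its $N=n^2$ unit pixels. Both are extended by zero to the plane.

A query is a simple polygon $P$ in the domain, and its answer is $\int_P f$. As in the continuous model of [1], a partly covered pixel contributes in proportion to the covered area.

**Definition 2 (Tables).** A *table* is an array of words computed from $f$ before any query is known. A word has $O(\log(1/\varepsilon))$ bits for a field with tolerance $\varepsilon$, and $O(\log n)$ bits for an image. Coordinates and pixel values fit in $O(1)$ words. Reading a word and doing arithmetic on words, including integer division, take unit time.

Rounding errors can be made smaller than any fixed power of $\varepsilon$ or $1/n$, and we omit them. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For images, the ordinary integral image gives exact integrals over all axis-parallel rectangles, using bilinear interpolation at non-integer corners.

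## 4 A theory of tilted integral images

Let $\Phi(x,y)=\int_{-\infty}^y f(x,y')\,dy'$. The integral over a polygon is a signed sum of integrals of $\Phi$ along its sides. We therefore begin with all lines that cross one vertical slab.

### 4.1 Slab functions

**Definition 3 (Slab function).** Let $f$ be a field and let $X=[x_0,x_1]\subset[0,1]$ have length at most $s\le1$. Put $\tau(x)=(x-x_0)/s$. The *slab function* is
$$F(u,v)=\int_X\Phi\big(x,u+v\tau(x)\big)\,dx.$$
An axis-parallel square in the $(u,v)$-plane is *$e$-rough* if no affine function approximates $F$ on it uniformly within $e$.

Thus $F(u,v)$ is the integral of $f$ over the part of the slab below a line of slope $v/s$. It is $s$-Lipschitz in each variable. Although $f$ is arbitrary, $F$ can be far from affine in only a few places.

**Lemma 1 (Scarcity of rough squares).** *A family of $e$-rough squares of side $h$ with disjoint interiors has at most $Chs^2/e^2$ members.*

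This bound decreases with $h$. Hence we can afford to split smaller rough squares into more pieces, which makes the resulting tree very shallow.

**Lemma 2 (Slab tables).** *Let $0<e\le s$ and $\kappa\ge2$. There is a table of*
$$O\big(\sqrt\kappa\,s^{5/3}e^{-4/3}+s/e\big)$$
*words that evaluates $F$ on $[-1,2]\times[-s,s]$ within $7e$, in time $O(\log(2+\log_\kappa(1/e)))$.*

### 4.2 Polygon tables

A side of a polygon can end anywhere, so it must be assembled from slabs of decreasing widths. Narrower slabs are cheaper, and this again allows rapidly growing branching factors.

**Theorem 1 (Tables independent of resolution).** *Let $0<\varepsilon\le1/2$, $2\le\kappa\le1/\varepsilon$ and $\lambda=\log_2(1+\log_\kappa(1/\varepsilon))$. Every field has a table of $O(\kappa\varepsilon^{-4/3})$ words that returns its integral over any $k$-gon within $k\varepsilon$, in time $O(k\lambda^2)$.*

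*If the field is a rescaled image, the table can be built deterministically in $O(N)+\kappa\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$ operations.*

Taking $\kappa=\max(2,\varepsilon^{-\zeta})$ for a fixed $\zeta\in(0,1]$ gives constant time per side. Applying the theorem to tiles of every dyadic size makes the error scale with the polygon.

**Theorem 2 (Tables of linear size).** *Fix $\alpha\in(1/2,1]$ and $0<\beta\le(2\alpha-1)/3$. Every image has a table of $O(N)$ words that returns its integral over any polygon with side lengths $\ell_1,\dots,\ell_k$ within $\sum_i\ell_i^\alpha$, in time $O(k)$. The table can be built in time $O(N^{2-\alpha+\beta})$. The constants depend only on $\alpha$ and $\beta$.*

*There is also a table of $O(N)$ words with error $\sum_i\sqrt{\ell_i}\log_2(2+\ell_i)$ and query time $O(k(\log\log n)^2)$.*

## 5 Limits of tilted integral images

Our lower bounds use only half-plane queries. A half-plane meets the domain in a polygon with at most five sides. The same polygon is cut out by a large rotated square, so these queries occur as summaries under rigid poses.

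### 5.1 Strip vectors

Let $n$ be even. Call the $N/4$ pixels $[2i,2i+1]\times[2j,2j+1]$ *active*. Each point of $\mathcal Z=\{0,\dots,n-1\}^2$ is a corner of exactly one active pixel.

For $\sigma\in\{\pm1\}^{N/4}$, let $f_\sigma$ be the binary image equal to $(1+\sigma_\pi)/2$ on each active pixel $\pi$ and zero elsewhere. Let $A_\sigma(a,b)$ be its integral over $\{ax+y\le b\}$.

**Definition 4 (Strip vectors).** Let $\psi(t)=\sum_{j=0}^4(-1)^j\binom4j(t-j)_+^2$. For $0<w\le1/32$ and $(a,b)\in[1,2]\times[0,3n]$, put
$$\phi_z=\psi\Big(\frac{b-az_1-z_2}{w}\Big)\quad(z\in\mathcal Z),\qquad V_\pi=\sum_{z\text{ corner of }\pi}(-1)^{z_1+z_2}\phi_z .$$
We call $V=V(a,b)\in\mathbb R^{N/4}$ a *strip vector*.

Five parallel queries measure $\sigma$ against a strip vector, and random strip vectors are exactly isotropic.

**Lemma 3 (Properties of strip vectors).** *For every $\sigma$,*
$$\sum_{j=0}^4(-1)^j\binom4jA_\sigma(a,b-jw)=\frac{w^2}{4a}\langle V,\mathbf 1+\sigma\rangle. \tag{1}$$
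*If $(a,b)$ is uniform on $[1,2]\times[0,3n]$, then*
$$\mathbb E\,VV^{\mathsf T}=\frac{4w\|\psi\|_2^2}{3n}\,\mathrm{Id}. \tag{2}$$

**Lemma 4 (Many nearly orthogonal strips).** *There are absolute constants $n_0,c_1,C_1$ with the following property. For even $n\ge n_0$ and $n^{-1/5}\le w\le1/32$, there are $K=\lfloor c_1N/w\rfloor$ strip vectors, each of squared norm at least $cnw$, whose normalizations $u_1,\dots,u_K$ satisfy*
$$\langle u_i,u_j\rangle^2\le w\quad(i\ne j),\qquad \sum_{i\ne j}\langle u_i,u_j\rangle^2\le C_1K^2/N. \tag{3}$$

### 5.2 Lower bounds for memory and time

**Theorem 3 (Lower bound for memory).** *Any encoding of $\{0,1\}$-valued fields from which every half-plane integral can be recovered within $\varepsilon$ uses $\Omega(\varepsilon^{-4/3})$ bits in the worst case.*

**Theorem 4 (Lower bound for time).** *Let $n$ be even, $1\le E\le\sqrt n$ and $N\le S\le2^W$. Suppose that every binary image is encoded in $S$ words of $W$ bits. Suppose also that a deterministic procedure returns every half-plane integral within $E$ after at most $t\ge1$ adaptive reads. Then*
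$$t\ge\frac{\log(\sqrt n/E)}{15\log(CSW/N)}.$$

The encoding is arbitrary, and computation between reads is free. Take $W=O(\log n)$ and error $O(n^\alpha)$ with $\alpha<1/2$. Then constant time requires $S\ge N^{1+\Omega(1)}$, and $S=N\operatorname{polylog}N$ requires $t=\Omega(\log n/\log\log n)$. Together with Theorem 2, this identifies $1/2$ as the critical exponent.

## 6 Bounding mechanism

We recall the bounds of [1]. Let $\delta_{\rm in}$ be the logit function of the input on a domain $\Omega$. Let $\delta_H=\delta\circ T^{-1}$ be the logit function of a prior under an invertible affine pose $T$. All logits lie in $(-\delta_{\max},\delta_{\max})$. The evidence is
$$L(H)=Z_H+\int_\Omega(\delta_{\rm in}+\delta_H)_+,\qquad Z_H=-\int_\Omega\log(1+\exp\delta_H).$$

We assume that $\delta$ is constant on each pixel of $[0,n]^2$ and constant outside this square, and that $T$ maps the square into $\Omega$. Then $Z_H$ follows in constant time from $|\det T|$ and one stored integral.

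For a region $\omega$ and a logit function $g$, the *mean-summary* is $\int_\omega g$. The *$m$-summary* consists of the areas $|\omega\cap\{g<j\delta_{\max}/m\}|$ for $-m\le j\le m$. Merge the $m$-summaries of $\delta_{\rm in}$ and $\delta_H$ into a list $Y^1\le\dots\le Y^{4m+2}$, and put
$$\underline{\mathcal L}_\omega=\Big(\int_\omega\delta_{\rm in}+\int_\omega\delta_H\Big)_+,\qquad
\overline{\mathcal L}_\omega=\frac{\delta_{\max}}m\sum_{j=2m+1}^{4m+1}(j-2m)(Y^{j+1}-Y^j). \tag{4}$$
Theorems 1 and 2 of [1] state that, for every partition $\Pi$ of $\Omega$,
$$Z_H+\sum_{\omega\in\Pi}\underline{\mathcal L}_\omega\le L(H)\le Z_H+\sum_{\omega\in\Pi}\overline{\mathcal L}_\omega. \tag{5}$$
The difference between the two bounds is the *margin*.

**Theorem 5 (Bounds for every affine pose).** *Fix $m\ge1$ and $\alpha\in(1/2,1]$. Each prior has tables of $O(N)$ words, independent of $T$, with the following property. Given the usual integral images of the input and any partition $\Pi$ into axis-parallel rectangles, valid lower and upper bounds for $L(H)$ can be computed in constant time per element. Their margin exceeds that of (5) by at most*
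$$112\,\delta_{\max}|\det T|\sum_{\omega\in\Pi}\operatorname{diam}(T^{-1}\omega)^\alpha .$$

Splitting one element into four therefore still takes constant time. Keeping the best bounds found so far makes them monotone, as the focus of attention mechanism of [1] requires. An optimal hypothesis is never discarded.

For a rigid pose and a partition into $k$ squares, Hölder's inequality bounds the extra margin per unit area by $O\big(\delta_{\max}(k/|\Omega|)^{1-\alpha/2}\big)$. This is small when there are far fewer elements than pixels, which is the regime H&B algorithms are designed for.

## 7 Conclusions

Constant-time summaries do not depend on alignment with the pixel grid. With linear memory they are available at every orientation, with any error exponent above one half and with none below it.

The results are asymptotic. We have not optimized constants or run experiments, and the superlinear preprocessing is best suited to priors, which are prepared offline. We leave open whether constant time is possible at exactly $\alpha=1/2$, and what the threshold is for polyhedra in three dimensions.

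## 8 Supplementary material

### Proof of Lemma 1

For a bounded function $g$ supported in $X\times[0,1]$, put
$$\mathcal Rg(u,v)=\int_Xg(x,u+v\tau(x))\,dx.$$
With $f$ restricted to the slab, the weak gradient of $F$ is $(\mathcal Rf,\mathcal R(\tau f))$.

Let $\hat g(x,\xi)=\int g(x,y)\exp(-i\xi y)\,dy$. For $z\in\mathbb R^2$, the Fourier transform in $u$ of $\mathcal Rg(\cdot+z)-\mathcal Rg$ is
$$\int_X\hat g(x,\xi)\,\big(\exp(i\xi(z_1+z_2\tau))-1\big)\exp(i\xi v\tau)\,dx.$$
This is itself a Fourier integral in $x$, at frequency $\xi v/s$. Applying Plancherel's theorem in $u$ and then in $v$ gives
$$\|\mathcal Rg(\cdot+z)-\mathcal Rg\|_2^2=s\iint|\hat g(x,\xi)|^2\,\big|\exp(i\xi(z_1+z_2\tau))-1\big|^2\,\frac{dx\,d\xi}{|\xi|}.$$

By rotation and scaling, $\int_{\mathbb R^2}|\exp(i\eta\cdot z)-1|^2|z|^{-3}dz=C|\eta|$. Here $\eta=\xi(1,\tau)$ has length at most $\sqrt2|\xi|$. So integrating the last display against $|z|^{-3}dz$ gives at most $Cs\|g\|_2^2$. Define
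$$\mathcal E(Q)=\iint_{Q\times Q}\frac{|\nabla F(p)-\nabla F(p')|^2}{|p-p'|^3}\,dp\,dp'.$$
Since $\|g\|_2^2\le s$ for $g=f$ and $g=\tau f$, we obtain $\mathcal E(\mathbb R^2)\le Cs^2$.

On a unit square $Q$, choose an affine function $A$ such that $F-A$ and its gradient have mean zero. Distances in $Q$ are at most $\sqrt2$, so $\|\nabla(F-A)\|_{L^2(Q)}^2\le C\mathcal E(Q)$. Poincaré's inequality then gives $\|F-A\|_{H^{3/2}(Q)}^2\le C\mathcal E(Q)$. The Sobolev embedding $H^{3/2}(Q)\subset C(Q)$ gives the same bound for the squared uniform norm. After rescaling, a square of side $h$ satisfies
$$\inf_{A\text{ affine}}\|F-A\|_{L^\infty(Q)}^2\le Ch\,\mathcal E(Q).$$

Each rough square therefore has $\mathcal E(Q)\ge ce^2/h$. The values of $\mathcal E$ on squares with disjoint interiors sum to at most $\mathcal E(\mathbb R^2)$, which proves the lemma. ∎

### Proof of Lemma 2

We build the table from any approximation $\tilde F$ with $|\tilde F-F|\le e$.

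If $e\ge s^2$, store $\tilde F(u,0)$ on a grid of spacing $e/s$. This takes $O(s/e)$ words, and the error is at most $2e+s^2\le3e$.

Now suppose $e<s^2$. Put
$$h_*=(e^2/s)^{1/3},\qquad h_0=\frac{s}{\lceil s/h_*\rceil},\qquad B=s^{5/3}e^{-4/3}=\frac{s}{h_*^2}=\frac{h_*s^2}{e^2}.$$
Then $h_*<s$ and $h_*/2\le h_0\le h_*$. Cover $[-1,2]\times[-s,s]$ by a grid of $O(B)$ squares of side $h_0$ within the band $|v|\le s$. These form level $0$.

*The test.* For a square $Q$ of side $h$, let $F_Q$ be the bilinear interpolant of $\tilde F$ at its corners. Divide $Q$ into $\lceil hs/e\rceil^2$ equal squares. We say that $Q$ *passes* if $|\tilde F-F_Q|\le4e$ at all their vertices. The test has three properties.

- If $Q$ passes, then $|F-F_Q|\le7e$ on $Q$. Indeed, $F_Q(p)$ is a convex combination of the values of $F_Q$ at four vertices around $p$. Each value is within $5e$ of $F$ at that vertex, and hence within $7e$ of $F(p)$.
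- If $h\le e/s$, then $Q$ passes, since only its corners are tested.
- If $Q$ is not $e$-rough, then $Q$ passes. Some affine function is within $2e$ of $\tilde F$ on $Q$, and hence also within $2e$ of $F_Q$.

*The tree.* A passing square stores its four corner values. Squares of level $j$ have side $h_0/g_j$, where $g_0=1$. A failing square of level $j$ points to an array of $\nu_j\times\nu_j$ equal children, where
$$\nu_j=\lceil(\kappa g_j)^{1/4}\rceil,\qquad g_{j+1}=\nu_jg_j.$$

By Lemma 1, at most $CB/g_j$ squares fail at level $j$. Level $j+1$ therefore has $O(B\sqrt{\kappa/g_j})$ squares. Since $g_j\ge2^j$, the total size is $O(B\sqrt\kappa)$.

Moreover $\kappa g_j\ge\kappa^{(5/4)^j}$, and every square passes once $g_j\ge1/e$. The depth is thus $O(\log(2+\log_\kappa(1/e)))$. A query descends one level in constant time by indexing an array.

For later use, the tests at one level evaluate $\tilde F$ at $O(s^3/e^2)$ points, plus $O(1)$ points per square. ∎

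### Proof of Theorem 1

*Step 1: integrals along lines.* Consider a line $y=ax+b$ with $|a|\le1$ that meets the unit square. We first approximate
$$G(x;a,b)=\int_0^x\Phi(t,at+b)\,dt\qquad(0\le x\le1).$$
Put $\varepsilon'=\varepsilon/60$, $s_0=1$, and
$$\mu_i=\lceil(\kappa/s_i)^{1/4}\rceil,\qquad s_{i+1}=s_i/\mu_i,\qquad e_i=\varepsilon'/(i+1)^2.$$
Let $r$ be the first index with $s_r\le\varepsilon'$. We have $s_i\le2^{-i}$ and $\kappa/s_i\ge\kappa^{(5/4)^i}$, so $r=O(\lambda)$.

For each $i<r$ and each multiple $x'$ of $s_{i+1}$ in $[0,1)$, build the table of Lemma 2 for the slab $[s_i\lfloor x'/s_i\rfloor,x']$, with $s=s_i$ and $e=e_i$. There are $\mu_i/s_i$ such slabs. Since $s_i>\varepsilon'$, their total size is
$$O\big(\kappa^{3/4}s_i^{5/12}(i+1)^{8/3}\varepsilon^{-4/3}+\kappa^{1/4}(i+1)^2\varepsilon^{-5/4}\big).$$
The sum over $i<r$ is $O(\kappa\varepsilon^{-4/3})$.

Given $x$, choose nested grid intervals of lengths $s_0,\dots,s_r$ that contain it, and let $x_0=0,x_1,\dots,x_r$ be their left endpoints. Every slab $[x_i,x_{i+1}]$ has a table. Evaluate it at $(ax_i+b,\,as_i)$, which lies in its domain, and add the results. The omitted interval $[x_r,x]$ contributes at most $\varepsilon'$. Thus $G$ is obtained in time $O(\lambda^2)$, with error at most $7\sum_ie_i+\varepsilon'<\varepsilon/4$.

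*Step 2: polygons.* For an oriented segment $\gamma$, let $J(\gamma)=\int_\gamma\Phi\,dx$. By Fubini's theorem, $\int_Pf=-\sum_\gamma J(\gamma)$, where $\gamma$ runs over the counterclockwise sides of $P$. If $\gamma$ has slope in $[-1,1]$, then $J(\gamma)$ is a difference of two values of $G$.

For the other sides, build the same tables for the transposed field. Put $\Psi(x,y)=\int_{-\infty}^xf(t,y)\,dt$ and $I(x,y)=G(x;0,y)$. If $\gamma$ runs from $p$ to $p'$, then
$$J(\gamma)=I(p')-I(p)-\int_\gamma\Psi\,dy.$$
This holds for smooth $f$ because $\nabla I=(\Phi,\Psi)$, and for all fields by continuity in $L^1$. It uses four values from Step 1. Hence every $J(\gamma)$ is obtained within $\varepsilon$ in time $O(\lambda^2)$.

*Step 3: construction.* It remains to supply $\tilde F$. Let $\Delta$ be a power of $1/2$. For each dyadic slab of width $s\ge\Delta$, we tabulate its slab function approximately on $\Delta\mathbb Z^2\cap([-1,2]\times[-s,s])$. There are $O(\Delta^{-2})$ entries per width. For $|v|\le s$, clamping $u$ to $[-1,2]$ does not change $F$, and rounding to the nearest entry adds error at most $s\Delta$.

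For $s=\Delta$, use $F(u,0)$ from the ordinary integral image, with error at most $\Delta^2$. For larger $s$, use
$$F(u,v)=F_{\rm left}(u,v/2)+F_{\rm right}(u+v/2,v/2).$$
The error at width $s$ is at most twice the error at width $s/2$, plus $s\Delta$. It is therefore $O(s\Delta\log(1/\Delta))$.

Apart from two strips of width at most $\Delta$, any slab is a union of $O(\log(1/\Delta))$ dyadic slabs. So any slab function can be evaluated within $O(\Delta\log(1/\Delta))$, in time $O(\log(1/\Delta))$. A choice $\Delta=\varepsilon/\operatorname{polylog}(1/\varepsilon)$ makes this error smaller than every $e_i$ with $i<r$. The tests of Lemma 2 need
$$O\Big(\kappa\varepsilon^{-4/3}+\lambda\sum_{i<r}\mu_is_i^2/e_i^2\Big)\le\kappa\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$$
evaluations, which gives the stated construction time. ∎

### Proof of Theorem 2

Store the image and its ordinary integral image. For each power of two $\Lambda\in[2,4n]$, consider the $O(N/\Lambda^2)$ tiles
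$$[i\Lambda,(i+2)\Lambda]\times[j\Lambda,(j+2)\Lambda]$$
that meet the image. Rescale each tile to the unit square and apply Theorem 1 with
$$\varepsilon=\Lambda^{\alpha-2}/8,\qquad\kappa=2\Lambda^\beta.$$
Then $\lambda$ is bounded in terms of $\beta$.

A side $\gamma$ of length $\ell\in(\Lambda/2,\Lambda]$ lies in one of these tiles. If the bottom of the tile has height $y_0$, write
$$\Phi(x,y)=\Phi(x,y_0)+\int_{y_0}^yf(x,y')\,dy'.$$
The first term contributes to $J(\gamma)$ a signed integral over an axis-parallel rectangle, which is known exactly. By Step 2 above, the table of the tile gives the contribution of the second term within $(2\Lambda)^2\varepsilon=\Lambda^\alpha/2\le\ell^\alpha$. If $\ell\le1$, we use the same splitting with $y_0$ the integer just below $\gamma$. The second term then involves $O(1)$ pixels and is computed directly.

The tables at scale $\Lambda$ occupy
$$O\big(N\Lambda^{-2+\beta+4(2-\alpha)/3}\big)=O(N\Lambda^{-\beta})$$
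words, and these sizes sum to $O(N)$. Building them takes $N\Lambda^{2-2\alpha+\beta}\operatorname{polylog}\Lambda$ operations, and these costs sum to $O(N^{2-\alpha+\beta})$.

For the second statement, take $\kappa=2$ and $\varepsilon=\Lambda^{-3/2}(\log_2\Lambda)/16$. The error per side is at most $\sqrt\Lambda(\log_2\Lambda)/4\le\sqrt\ell\log_2(2+\ell)$. Scale $\Lambda=2^j$ occupies $O(Nj^{-4/3})$ words, and $\lambda=O(\log\log n)$. ∎

### Proof of Lemma 3

Almost everywhere, the indicator of an active pixel equals the sum over its corners $z$ of $(-1)^{z_1+z_2}\mathbf 1[x\ge z_1,\ y\ge z_2]$. The quadrant at $z$ meets the half-plane in a triangle of area $(b-az_1-z_2)_+^2/(2a)$. Taking the fourth difference in $b$ proves (1).

The function $\psi$ is continuous, nonzero and supported in $[0,4]$. It is the difference of two translates of the third difference of $t_+^2$, which has compact support. Hence $\int\psi=0$. Its autocorrelation $\Theta(t)=\int\psi(r)\psi(r+t)\,dr$ is therefore even, supported in $[-4,4]$, and of integral zero. It follows that the primitive $\int_{-\infty}^t\Theta$ vanishes at $t=0$ and for $|t|\ge4$. In particular, it vanishes at every integer multiple of $1/w$.

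As a function of $b$, each $\phi_z$ is supported in $[0,3n]$. With $d=z-z'$, this gives
$$\mathbb E_b\,\phi_z\phi_{z'}=\frac w{3n}\,\Theta\Big(\frac{ad_1+d_2}w\Big). \tag{6}$$
If $d_1=0$ and $d_2\ne0$, the right side is zero. If $d_1\neq0$, its integral over $a\in[1,2]$ is proportional to an integral of $\Theta$ between integer multiples of $1/w$, which is zero.

Thus the $\phi_z$ are orthogonal, each with second moment $w\|\psi\|_2^2/(3n)$. Distinct active pixels have no common corner, and (2) follows. ∎

### Proof of Lemma 4

*Admissible strips.* Call a slope $a$ *good* if $\operatorname{dist}(qa,\mathbb Z)>4w$ for all integers $1\le q\le1/(32w)$. Each $q$ excludes measure $8w$ from $[1,2]$, so $a$ is good with probability at least $3/4$.

If $z\ne z'$ and $\phi_z\phi_{z'}\ne0$, then $d=z-z'$ satisfies $|ad_1+d_2|<4w$. For a good slope this forces
$$|d_1|>1/(32w)\ge1. \tag{7}$$
So each pixel has at most one contributing corner, and $\|V\|^2=\sum_z\phi_z^2\le Cnw$. By (6), the mean of this sum over $b$ is $nw\|\psi\|_2^2/3$.

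Call $(a,b)$ *admissible* if $a$ is good and $\|V\|^2\ge nw\|\psi\|_2^2/6$. By the last two facts, this event has probability at least $c$. Let $u,u'$ be the normalized vectors of two independent pairs, each conditioned to be admissible. By (2),
$$\mathbb E\langle u,u'\rangle^2\le C(nw)^{-2}\,N\,(w/n)^2=C/N. \tag{8}$$

*Large correlations are rare.* Suppose $\langle u,u'\rangle^2>w$. The entries of $V$ and $V'$ are bounded, so both are nonzero on at least $cnw^{3/2}$ common pixels. Hence, for some $d\in\{-1,0,1\}^2$, at least $cnw^{3/2}$ points $z$ satisfy $\phi_z\phi'_{z+d}\ne0$. Each such point satisfies
$$|b-b'+a'd_1+d_2-(a-a')z_1|<4w.$$

Since $nw^{3/2}\ge n^{7/10}$ is large, (7) shows that two of these points have abscissae at least $cn\sqrt w$ apart. Therefore
$$|a-a'|\le C\sqrt w/n,\qquad|b-b'+a'd_1+d_2|\le C\sqrt w.$$
For fixed $(a',b')$ and $d$, these conditions have probability at most $Cw/N$. Thus $\Pr(\langle u,u'\rangle^2>w)\le Cw/N$.

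*Selection.* Draw $2K$ independent admissible pairs. If $c_1$ is small, the expected number of index pairs with squared correlation above $w$ is at most $K/3$. By Markov's inequality and (8), some draw has at most $K$ such index pairs and has $\sum_{i\ne j}\langle u_i,u_j\rangle^2\le C_1K^2/N$. Delete one member of each such index pair, and keep $K$ of the remaining vectors. ∎

### Proof of Theorem 3

Take $w=1/32$. By the Gilbert–Varshamov bound, there are $2^{\Omega(N)}$ sign vectors of length $N/4$, any two of which differ in at least $N/16$ places. For two of them, (2) gives $\mathbb E\langle V,\sigma-\sigma'\rangle^2\ge cn$. By (1), the integrals of $f_\sigma$ and $f_{\sigma'}$ over some half-plane differ by at least $c\sqrt n$.

After rescaling to the unit square, this difference is $cn^{-3/2}$. Choose the largest even $n$ for which it exceeds $2\varepsilon$. All these fields then need distinct encodings, and $N=\Omega(\varepsilon^{-4/3})$. ∎

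### Proof of Theorem 4

We use a small-ball inequality of Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann, in the form of [20, Corollary 2.4]. There is an absolute $c_4>0$ such that, for every nonzero matrix $D$, every vector $y$ and a uniform sign vector $\sigma$,
$$\Pr\big(\|D\sigma-y\|_2<\tfrac12\|D\|_F\big)\le2\exp\big(-c_4\|D\|_F^2/\|D\|^2\big). \tag{9}$$
Here $\|D\|_F$ is the Frobenius norm and $\|D\|$ is the operator norm.

*Step 1: tasks.* Put $w=C_0(E/\sqrt n)^{2/5}$ with $C_0\ge1$, so that $w\ge n^{-1/5}$. If $w>1/32$ or $n$ is bounded, then $\sqrt n/E$ is bounded, and the theorem holds once $C$ is large. Otherwise take $u_1,\dots,u_K$ from Lemma 4.

By (1), five queries determine $\langle u_i,\sigma\rangle$ within $CE/(w^{5/2}\sqrt n)$. Choose $C_0$ to make this at most $1/5$. We call this computation *task $i$*. It reads at most $t'=5t$ words.

Let $c_2=\min\{1,\,c_1/2,\,1/(64C_1)\}$, and let $c_3\le c_2$ be a small absolute constant, fixed in Step 3. Put
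$$M=c_2N,\qquad R=c_3N/W,\qquad p=R/S,\qquad\rho=M/K\le w.$$
We will derive a contradiction from the assumption
$$p^{t'}\ge64\,(c_2/c_3)\,t'^2Ww. \tag{10}$$
Note that (10) implies $\rho\le p^{t'}$.

*Step 2: a few words answer many tasks.* Fix $\sigma$. Call an address *popular* if more than $t'K/R$ tasks read it. At most $R$ addresses are popular. Sample each other address independently with probability $p$, and let $Z$ be the number sampled. Then $\mathbb EZ\le R$.

Suppose task $i$ reads $d_i$ distinct unpopular addresses. Put $i$ in a random set $\mathcal T$ if all these addresses are sampled and an independent coin with success probability $\rho p^{-d_i}$ succeeds. Then $\Pr(i\in\mathcal T)=\rho$, so $\mathbb E|\mathcal T|=M$.

Two tasks with no common unpopular address are selected independently. Any two distinct tasks are both selected with probability at most $\rho^2p^{-t'}$. Each task shares an unpopular address with at most $t'^2K/R$ others. Put
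$$U=\sum_{i,j\in\mathcal T,\ i\ne j}\langle u_i,u_j\rangle^2.$$
By (3) and (10),
$$\mathbb EU\le\rho^2\,\frac{C_1K^2}N+K\cdot\frac{t'^2K}R\cdot w\rho^2p^{-t'}\le\frac M{64}+\frac M{64}.$$
Hence some outcome satisfies
$$|\mathcal T|-8U-\frac{MZ}{4R}\ge\frac M2. \tag{11}$$

Fix this outcome, and let $A$ be the matrix with rows $u_i$, $i\in\mathcal T$. Then $|\mathcal T|\ge M/2$ and $\|AA^{\mathsf T}-\mathrm{Id}\|_F^2=U\le|\mathcal T|/8$. So at least half of the eigenvalues of $AA^{\mathsf T}$ lie in $[1/2,3/2]$. Since $A$ has $N/4$ columns, $|\mathcal T|\le N/2$, and (11) gives $Z\le2R/c_2$.

Define the *record* of $\sigma$ to be the list of popular and sampled addresses, together with their contents. It has at most $3R/c_2$ entries of $2W$ bits each. There are thus at most $2^{1+6c_3N/c_2}$ records.

*Step 3: counting.* For each record that occurs, fix one sign vector with that record, together with its set $\mathcal T$, its matrix $A$, and the vector $y$ of answers to its tasks in $\mathcal T$. Any $\sigma$ with the same record produces the same reads and answers on these tasks. Therefore
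$$\|A\sigma-y\|_2\le\sqrt{|\mathcal T|}/5.$$

Let $\mathsf P$ be the spectral projection of $AA^{\mathsf T}$ for the interval $[1/2,3/2]$, and let $D=\mathsf PA$. Then $\|D\|^2\le3/2$ and $\|D\|_F^2\ge|\mathcal T|/4$, so $\|D\sigma-\mathsf Py\|_2<\frac12\|D\|_F$. By (9), the fraction of sign vectors with this record is at most $2\exp(-c_4c_2N/12)$.

Every sign vector has a record, so
$$1\le2^{2+6c_3N/c_2}\exp(-c_4c_2N/12).$$
This is false when $c_3$ is a sufficiently small constant and $n$ is large. Hence (10) fails.

*Step 4: conclusion.* Using $W\le SW/N$, the failure of (10) gives
$$\frac1w\le Ct^2W\Big(\frac{SW}{c_3N}\Big)^{5t}\le\Big(\frac{CSW}N\Big)^{6t}.$$
Since $\sqrt n/E=(C_0/w)^{5/2}$, we obtain $\sqrt n/E\le(CSW/N)^{15t}$. ∎

### Proof of Theorem 5

Apply Theorem 2 to the $2m+2$ images $\delta/\delta_{\max}$ and $\mathbf 1[\delta<j\delta_{\max}/m]$, $-m\le j\le m$. Each summary of $\delta_H$ on $\omega$ equals $|\det T|$ times the corresponding summary of $\delta$ on $T^{-1}\omega$.

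The part of $T^{-1}\omega$ outside $[0,n]^2$ contributes a known constant times its area. The part inside is a convex polygon with at most eight sides. So in constant time we obtain the mean-summary within $\delta_{\max}e_\omega$, and each entry of the $m$-summary within $e_\omega$, where
$$e_\omega=8|\det T|\operatorname{diam}(T^{-1}\omega)^\alpha.$$

Substitute these estimates into (4). The lower expression changes by at most $\delta_{\max}e_\omega$. For the upper one, summation by parts gives
$$\overline{\mathcal L}_\omega=\frac{\delta_{\max}}m\Big((2m+1)Y^{4m+2}-\sum_{j=2m+1}^{4m+1}Y^j\Big).$$
Sorting does not increase the maximum entrywise error. Hence this expression changes by at most $(4m+2)\delta_{\max}e_\omega/m\le6\delta_{\max}e_\omega$.

Subtract $\delta_{\max}e_\omega$ from each lower estimate, and add $6\delta_{\max}e_\omega$ to each upper estimate. By (5), the resulting bounds are valid. Their margin exceeds that of (5) by at most $14\delta_{\max}\sum_\omega e_\omega$, as claimed. ∎
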